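\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Jamming Bandits: A Proof with One Reference Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many of its actions must a jammer estimate accurately before we can
prove that it learns? We show that a one-sided estimate for a single
action is enough. Amuru, Tekin, van der Schaar and Buehrer bounded the
$n$-step regret of their Jamming Bandits algorithm by
$\mathcal{O}(N_{mod}\,n^{\frac{\alpha+2}{2(\alpha+1)}}
(\log n)^{\frac{\alpha}{2(\alpha+1)}})$, where $N_{mod}$ is the number of
signaling schemes and $\alpha$ is a H\"older exponent. Both their proof and
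the shorter textbook argument compare the sample mean of every arm with its
true mean. We remove this step: the index of an arm, multiplied by its
number of plays, already bounds from below the reward that the arm has
delivered. This proves the theorem for the same algorithm, with
$\sqrt{N_{mod}}$ in place of $N_{mod}$. We also obtain the required
continuity of the error rate from one derivative of the Gaussian
distribution function. The only result quoted without proof is Hoeffding's
inequality.
\end{abstract}

\section{Introduction}
A jammer that knows neither the channel nor its victim's transmission
parameters has to choose its signal by trial and error. Amuru, Tekin, van
der Schaar and Buehrer \cite{JB} modeled this task as a multi-armed bandit
(MAB) problem with one discrete and two continuous parameters. Their
algorithm, Jamming Bandits (JB), runs the index rule UCB1 \cite{Auer} on
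increasingly fine grids, following the scheme of Kleinberg
\cite{Kleinberg}. Their main result \cite[Theorem~2]{JB} is a sub-linear
bound on its \emph{regret}, the expected reward lost relative to the best
action.

Two facts carry that result: UCB1 does nearly as well as the best grid
point, and the mean reward is H\"older continuous. For the first,
\cite{JB} quotes from \cite{Auer} a bound on the number of plays of each
arm in terms of its sub-optimality gap, and then separates small gaps from
large ones. The simplest earlier argument that we know is the ``clean
event'' proof in the textbook of Slivkins \cite[Sec.~1.3]{Slivkins}. It
shows that the sample means of all arms stay close to their true means,
deduces that the gap of each arm is at most twice its confidence radius at
its last play, and sums over the arms. For the second fact, \cite{JB} uses
truncated Taylor expansions without remainder estimates, and works out
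pulsed signals for one example.

Both analyses of UCB1 pass from the observed rewards to the true means of
the arms. That passage can be omitted, because \emph{regret is defined by
the observed rewards, and so is the index}. If an arm has delivered a total
reward $S$ in $u$ plays and its index at time $t$ is at least $\mu$, then
\begin{equation}\label{eq:key}
\frac Su+\sqrt{\frac{2\log t}{u}}\ge\mu,
\qquad\text{that is,}\qquad
u\mu-S\le\sqrt{2u\log t}.
\end{equation}
The quantity $u\mu-S$ is exactly the loss of those $u$ plays against the
level $\mu$, however far $S/u$ may be from the true mean of the arm. It
remains to see that the largest index is seldom below $\mu$, and one
reference arm of mean $\mu$ ensures this. The means of the other arms never
enter. Table~\ref{tab:compare} lists the steps that are saved.

\begin{table}[h]
\caption{Ingredients of the regret proofs on a grid of $K$ arms}
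\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & \cite{JB} with \cite{Auer} & Textbook \cite{Slivkins} & This paper\\ \hline\hline
Arms needing concentration & all $K$ & all $K$ & one\\ \hline
Tail bounds & upper and lower & upper and lower & lower\\ \hline
Relation between gaps and play counts & needed & needed & not needed\\ \hline
Threshold on the gaps & needed & not needed & not needed\\ \hline
Logarithm in the index & current time, as in JB & horizon & current time, as in JB\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The grid and the doubling of rounds are
analyzed as in \cite{Kleinberg,JB}, and the tail estimate for the reference
arm is that of \cite{Auer}. Examining a last play and summing square roots
are standard \cite{Slivkins}. Two works are close to our point of view.
Abbasi-Yadkori, Pacchiano and Phan \cite{Balancing} measure collected
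rewards against an optimistic level in their regret balancing method for
model selection. Esmaeili, Shin and Slivkins \cite[Theorems~4.2 and
4.3]{ESS}, following work of Feng, Parkes and Xu \cite{FPX} on strategic
arms, show that one honest arm of mean $\mu$ secures UCB an expected reward
of $\mu n-o(n)$. The sufficiency of one well-behaved arm is therefore
known in qualitative form. That statement is for a fixed number of arms,
whereas JB needs a rate on grids that grow with time. Our contribution is
to read this rate directly from \eqref{eq:key}, and to complete the proof
with a short, exact continuity argument.

Section~\ref{sec:model} describes the channel. Sections~\ref{sec:static}
and \ref{sec:varying} state the results for static and time-varying
victims, and Section~\ref{sec:conclusion} concludes. Continuity is proved
in Appendix~A and the regret bound in Appendix~B.

\section{System Model}\label{sec:model}
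We use the model of \cite{JB} and identify $\mathbb{C}$ with
$\mathbb{R}^2$. After normalizing the noise, a received sample is
\[
y=\sqrt{\mathrm{SNR}}\,x+\sqrt z\,j+w .
\]
The victim's symbol $x$ is uniform on a constellation of $Q$ points, and
the noise $w$ has independent standard Gaussian coordinates. The law of the
jamming symbol $j$ is set by the signaling scheme. It may be arbitrary,
which covers AWGN, BPSK and QPSK, with or without a phase offset. The
instantaneous power $z$ equals $v/\rho$ with probability $\rho$ and $0$
otherwise, where $v$ is the average jamming-to-noise ratio (JNR) and $\rho$
is the pulse duration. These variables are independent of each other and
across samples. The receiver decides for the point of the scaled
constellation nearest to $y$.

Let $p(z)$ be the error probability at a fixed power $z$. The symbol error
rate (SER) is then
\begin{equation}\label{eq:ser}
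q(v,\rho)=\rho\,p(v/\rho)+(1-\rho)\,p(0).
\end{equation}

\section{Learning against a static victim}\label{sec:static}

\subsection{Actions and rewards}
An action, or arm, consists of one of $N_{mod}$ signaling schemes $\cJ$ and
a point
\[
\bs=(v,\rho)\in\mathcal{S}=[v_{\min},v_{\max}]\times(0,1],
\qquad v_{\min}>0 .
\]
At each step $t$ the jammer plays an action and observes a reward $C_t$
(called the cost function in \cite{JB}). The $u$th play of an action
returns the $u$th term of an i.i.d.\ sequence with mean $\bar C(\cJ,\bs)$,
independently for different actions. As in \cite{JB,Auer}, rewards lie in
$[0,1]$. With $C^*=\sup\bar C$, the regret is
\[
R_n=nC^*-\E\sum_{t=1}^nC_t .
\]

The rewards used in \cite{JB} have the form $f/v$, where $f\in[0,1]$ is a
function of the error pattern of the $N_{sym}$ symbols sent during the
step. For example, $f$ may be the excess of the observed symbol or packet
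error rate over a target. These rewards lie in $[0,1]$ when $v_{\min}\ge1$,
i.e., $0$~dB; otherwise one normalizes them by the factor $v_{\min}$.

\subsection{Continuity of the mean reward}
The regret bound is expressed through constants $L,\delta>0$ and
$\alpha\in(0,1]$ such that, for every $\cJ$,
\begin{equation}\label{eq:holder}
|\bar C(\cJ,\bs)-\bar C(\cJ,\bs')|\le L\|\bs-\bs'\|^\alpha
\qquad\text{whenever }\|\bs-\bs'\|\le\delta .
\end{equation}
The next two statements, which correspond to Theorem~1 and Corollary~1 of
\cite{JB}, show that the channel model provides such constants. Put
$\Lambda=Q(1+d_{\max})$, where $d_{\max}$ is half the diameter of the
constellation scaled by $\sqrt{\mathrm{SNR}}$.

\begin{Theo}\label{thm:lip}
For every signaling scheme, the SER $q$ is Lipschitz on $\mathcal S$ with
constant $L_0=1+\Lambda(1+1/v_{\min})$.
\end{Theo}
\noindent\emph{Proof:} This is proved in Appendix~A.

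\begin{corollary}\label{cor:lip}
Every reward of the form $f/v$ satisfies \eqref{eq:holder} with $\alpha=1$,
any $\delta$, and $L=N_{sym}L_0/v_{\min}+1/v_{\min}^2$.
\end{corollary}
\begin{proof}
The symbol errors in a step are independent Bernoulli variables with
parameter $q$. Generate them for $\bs$ and $\bs'$ by thresholding the same
uniform variables. The two patterns differ with probability at most
$N_{sym}|q(\bs)-q(\bs')|$, so $\E f\in[0,1]$ is $N_{sym}L_0$-Lipschitz. The
factor $1/v$ is at most $1/v_{\min}$ and is $v_{\min}^{-2}$-Lipschitz.
\end{proof}

\subsection{The algorithm}
Algorithm~\ref{alg:jb} restates JB. The formula for $M$ is undefined in the
first round, which has one step, so we allow any action there. Giving
unplayed arms the index $+\infty$ reproduces the initialization of UCB1, in
which each arm is played once. Ties are broken arbitrarily, and logarithms
are natural.\footnote{The clock of UCB1 restarts in each round. If the
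global clock is used instead, the proof in Appendix~B goes through with
$\log(2T)$ in place of $\log\tau$, and only the constants change.}

\begin{algorithm}[h]
\caption{Jamming Bandits \cite{JB}, stopped after $n$ steps in total}
\label{alg:jb}
\begin{algorithmic}[1]
\State Play any action once (round $T=1$)
\For{rounds $T=2,4,8,\ldots$}
\State $M\gets\big\lceil\big(L2^{\alpha/2}\sqrt{T/\log T}\big)^{\frac1{1+\alpha}}\big\rceil$
\State Use the $N_{mod}M^2$ arms
$\big(\cJ,\;v_{\min}+(v_{\max}-v_{\min})\frac kM,\;\frac lM\big)$,
$1\le k,l\le M$
\State Set the play count $u_i$ and total reward $S_i$ of every arm $i$ to $0$
\For{$t=1,\ldots,T$} \Comment{UCB1 \cite{Auer}}
\State Give arm $i$ the index $S_i/u_i+\sqrt{2\log t/u_i}$, or $+\infty$ if $u_i=0$
\State Play an arm of largest index, and update its $u_i$ and $S_i$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The regret bound}
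All the probability in the regret analysis is contained in the following
lemma.

\begin{lemma}\label{lem:ucb}
Run UCB1 for $\tau\ge1$ steps on $K$ arms with rewards in $[0,1]$. Suppose
that the $u$th play of one reference arm returns $X_u$, where
$X_1,X_2,\ldots$ are i.i.d.\ with mean $\mu$. Then, whatever the other arms
return,
\[
\tau\mu-\E\sum_{t=1}^{\tau}C_t\le\sqrt{K\tau(1+2\log\tau)}+1 .
\]
\end{lemma}

\begin{Theo}\label{thm:main}
If \eqref{eq:holder} holds, then for all $n\ge2$ the regret of JB satisfies
\[
R_n=\mathcal{O}\Big(\sqrt{N_{mod}}\;n^{\frac{\alpha+2}{2(\alpha+1)}}
(\log n)^{\frac{\alpha}{2(\alpha+1)}}\Big),
\]
with a constant that depends only on $L$, $\alpha$, $\delta$ and
$v_{\max}-v_{\min}$.
\end{Theo}
\noindent\emph{Proof:} The lemma and the theorem are proved in Appendix~B.

\begin{remark}
Since $\sqrt{N_{mod}}\le N_{mod}$, this contains \cite[Theorem~2]{JB}. The
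square root comes from treating all schemes as one bandit problem, and the
standard bounds for UCB1 would give it too. For the channel of
Section~\ref{sec:model}, Corollary~\ref{cor:lip} allows $\alpha=1$, so the
average regret $R_n/n$ is
$\mathcal{O}(\sqrt{N_{mod}}\,(\log n/n)^{1/4})$.
\end{remark}

\section{Learning against a time-varying victim}\label{sec:varying}
Suppose now that the victim draws its strategy in an i.i.d.\ manner at each
step, independently of the jammer. The benchmark $C^*$ is the best mean
reward after averaging over this draw. The corresponding result,
\cite[Theorem~6]{JB}, needs no separate analysis.

\begin{Theo}\label{thm:iid}
If \eqref{eq:holder} holds with the same constants for each strategy of the
victim, then the bound of Theorem~\ref{thm:main} holds.
\end{Theo}
\begin{proof}
The rewards of each action are still i.i.d.\ and in $[0,1]$, and
\eqref{eq:holder} is preserved by averaging. Hence Theorem~\ref{thm:main}
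applies.
\end{proof}

By Corollary~\ref{cor:lip}, common constants exist whenever the victim uses
finitely many constellations and a bounded $\mathrm{SNR}$.

\section{Conclusion}\label{sec:conclusion}
The regret bound for JB follows from rearranging the definition of the UCB1
index and applying a lower tail bound to one arm. No estimate for the other
arms, and no notion of gap, is required. Together with the continuity
argument, this gives a complete proof for static and i.i.d.\ victims. The
separate confidence bounds of \cite[Theorems~3--5]{JB} are neither used nor
reproved here.

\begin{thebibliography}{9}
\bibitem{JB} S.~Amuru, C.~Tekin, M.~van der Schaar, and R.~M.~Buehrer,
``Jamming bandits,'' arXiv:1411.3652, 2014 (theorem numbers refer to this
version). Journal version: \emph{IEEE Trans. Wireless Commun.}, vol.~15,
no.~4, pp.~2792--2808, 2016.
\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time
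analysis of the multiarmed bandit problem,'' \emph{Machine Learning},
vol.~47, pp.~235--256, 2002.
\bibitem{Kleinberg} R.~Kleinberg, ``Nearly tight bounds for the
continuum-armed bandit problem,'' in \emph{Advances in Neural Information
Processing Systems}, 2004.
\bibitem{Slivkins} A.~Slivkins, ``Introduction to multi-armed bandits,''
\emph{Foundations and Trends in Machine Learning}, vol.~12, 2019;
arXiv:1904.07272.
\bibitem{Balancing} Y.~Abbasi-Yadkori, A.~Pacchiano, and M.~Phan, ``Regret
balancing for bandit and RL model selection,'' arXiv:2006.05491, 2020.
\bibitem{ESS} S.~A.~Esmaeili, S.~Shin, and A.~Slivkins, ``Robust and
performance incentivizing algorithms for multi-armed bandits with strategic
agents,'' arXiv:2312.07929, 2023.
\bibitem{FPX} Z.~Feng, D.~C.~Parkes, and H.~Xu, ``The intrinsic robustness
of stochastic bandits to strategic manipulation,'' arXiv:1906.01528, 2019.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
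bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58,
pp.~13--30, 1963.
\end{thebibliography}

\section*{Appendix A\\ Proof of Theorem~\ref{thm:lip}}
The power $v/\rho$ is unbounded as $\rho\to0$, so we measure it on a
logarithmic scale. Let $\phi$ and $\Phi$ be the standard Gaussian density
and distribution function.

Condition on $x$ and $j$. Apart from ties, which have probability zero, the
receiver is correct at power $z$ exactly when, for every other
constellation point $x'$,
\[
\langle w,e\rangle<h(z):=d-\sqrt z\,\langle j,e\rangle,
\qquad\text{where }\;
e=\frac{x'-x}{\|x'-x\|},\quad d=\frac{\sqrt{\mathrm{SNR}}}2\|x'-x\| .
\]
With the same noise $w$, this test has different outcomes at powers
$z,z'>0$ with probability $|\Phi(h(z))-\Phi(h(z'))|$. Since $\phi(h)\le1$
and $|h|\phi(h)\le1$,
\[
\Big|\frac{\mathrm d\,\Phi(h(z))}{\mathrm d\log z}\Big|
=\tfrac12|h(z)-d|\,\phi(h(z))\le1+d_{\max},
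\]
whatever the value of $j$. A union bound over $x'$, followed by averaging
over $x$ and $j$, gives
\[
|p(z)-p(z')|\le\Lambda\,|\log(z/z')| .
\]

Now take $\bs=(v,\rho)$ and $\bs'=(v',\rho')$, ordered so that
$\rho\le\rho'$, and put $z=v/\rho$ and $z'=v'/\rho'$. By \eqref{eq:ser},
\begin{align*}
|q(\bs)-q(\bs')|
&=\big|\rho\,(p(z)-p(z'))+(\rho-\rho')(p(z')-p(0))\big|\\
&\le\Lambda|\log(v/v')|+\Lambda\rho\log(\rho'/\rho)+(\rho'-\rho).
\end{align*}
As $|\log(v/v')|\le|v-v'|/v_{\min}$ and
$\rho\log(\rho'/\rho)\le\rho'-\rho$, this is at most
$L_0\|\bs-\bs'\|$.\qed

\section*{Appendix B\\ Proof of Theorem~\ref{thm:main}}
We use Hoeffding's inequality \cite{Hoeffding}: if $X_1,\ldots,X_u$ are
i.i.d.\ in $[0,1]$ with mean $\mu$ and average $\bar X_u$, then
$P(\bar X_u\le\mu-\epsilon)\le\exp(-2u\epsilon^2)$ for every $\epsilon>0$.

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Call a step \emph{low} if the arm played has index less than $\mu$, and let
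$B$ be the number of low steps. If step $t$ is low, the reference arm also
has index less than $\mu$, so $\bar X_u<\mu-\sqrt{2\log t/u}$ for some
$1\le u<t$. For each $u$ this has probability at most $t^{-4}$. Hence
$\E B\le\sum_{t\ge2}t^{-3}<1$.

The rest is deterministic. Call $\mu-C_t$ the \emph{loss} at step $t$; it
is at most $1$. Fix an arm $i$ that is played $N_i\ge1$ times, $B_i$ of
them at low steps. Its first play is not low. Consider its last play that
is not low, and let $u\ge0$ be the number of its earlier plays. By
\eqref{eq:key}, or trivially if $u=0$, those $u$ plays have total loss at
most $\sqrt{2u\log\tau}$. The play under consideration adds at most $1$,
and the later ones, all low, add at most $B_i$. By the Cauchy--Schwarz
inequality and $u+1\le N_i$, the total loss of arm $i$ is thus at most
\[
\sqrt{2u\log\tau}+1+B_i\le\sqrt{N_i(1+2\log\tau)}+B_i .
\]
Sum over the arms played, use $\sum_i\sqrt{N_i}\le\sqrt{K\tau}$ and
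$\sum_iB_i=B$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0\le\bar C\le1$, condition \eqref{eq:holder} holds for all pairs
$\bs,\bs'$ once $L$ is replaced by $\max(L,\delta^{-\alpha})$. Consider a
round $T\ge2$. Every point of $\mathcal S$ is within $D/M$ of its grid,
where $D=1+v_{\max}-v_{\min}$. So the best grid arm has mean
$\mu\ge C^*-HM^{-\alpha}$, where $H=D^\alpha\max(L,\delta^{-\alpha})$.

Apply Lemma~\ref{lem:ucb} with this reference arm, with $K=N_{mod}M^2$, and
with $\tau\le T$ equal to the number of steps of the round that are played.
The regret of the round is at most
\[
HTM^{-\alpha}+M\sqrt{N_{mod}\,T(1+2\log T)}+1 .
\]
Because $T/\log T\ge1$, the value of $M$ is within constant factors of
$(T/\log T)^{\frac1{2(\alpha+1)}}$. With
$\beta=\frac{\alpha}{2(\alpha+1)}\le\frac14$, each of the three terms is
therefore $\mathcal O(\sqrt{N_{mod}}\,T^{1-\beta}(\log T)^\beta)$.

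The first round contributes at most $1$. Round $T$ starts at step $T$, so
only rounds with $T\le n$ are played. Bounding $\log T$ by $\log n$ and
summing the geometric series over $T=2,4,8,\ldots$ gives
$R_n=\mathcal O(\sqrt{N_{mod}}\,n^{1-\beta}(\log n)^\beta)$. This is the
claim, since $1-\beta=\frac{\alpha+2}{2(\alpha+1)}$.
\end{proof}

\end{document}
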